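# Lancaster distributions built on nonlinear principal components: a boundary principle and rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lancaster's problem for the nonlinear principal components (NLPCs) of real random variables: which sequences are the correlations of a bivariate law diagonalized by the NLPCs of its margins? We assume that the densities are locally bounded away from zero and infinity and have discrete NLPC spectrum. The answer then depends on the sum of the NLPC variances.

When the sum is finite and the margins are log-concave with proportional NLPC variances (for instance equal margins), one moment condition at each endpoint is necessary and sufficient. This gives a two-endpoint substitute for a conjecture of Bakry, which is false in its original form. It also gives an exact criterion for the hypergroup property in this class.

When the sum is infinite, no shape assumption is needed. Dependence forces the variances of the correlated components to be proportional. For equal margins, the positively quadrant dependent solutions are exactly the laws of the associated stationary diffusion observed at time zero and at an independent random time. We find all solutions with equal margins when the law is symmetric or its tails are unbalanced.

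**Résumé.** Nous étudions le problème de Lancaster pour les composantes principales non linéaires de variables aléatoires réelles à spectre discret. Lorsque la somme des variances des composantes est finie et que les marges sont log-concaves, de spectres proportionnels, une condition de moments à chaque extrémité est nécessaire et suffisante. Lorsque cette somme est infinie, la dépendance impose la proportionnalité des variances des composantes corrélées. Pour des marges égales, nous déterminons alors les solutions à dépendance positive par quadrants, et toutes les solutions si la loi est symétrique ou si ses queues sont déséquilibrées.

*MSC:* Primary 60E05; secondary 62H20; 34B24; 43A62; 60J60

*Keywords:* Hypergroup property; Lancaster distributions; Log-concave densities; Nonlinear principal components; Sturm–Liouville problems

## 1. Introduction

The nonlinear principal components (NLPCs) of a random variable $X$ were introduced by Salinelli [15]. They are the uncorrelated transformations $u(X)$ that successively maximize the variance under the constraint $\mathbb E[u'(X)^2]=1$. Goia and Salinelli [9] developed their theory on the real line. Among other applications, they proposed to use NLPCs as the bases in Lancaster's expansion of a bivariate distribution, whose diagonal form is

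$$f(x)g(y)\Big(1+\sum_{j\ge1}\rho_j\,\varphi_j(x)\psi_j(y)\Big).\tag{1}$$

They worked out the case of a single term. To go further, one has to know which sequences $(\rho_j)$ make (1) a probability law.

For a given pair of bases this question is known as Lancaster's problem (see [12,13]). For equal margins it is also called the Markov sequence problem. It was solved for Hermite polynomials by Sarmanov and Bratoeva [16] and for Laguerre polynomials by Griffiths [10]. Bochner [3] and Gasper [7,8] solved it for ultraspherical and Jacobi polynomials in a range of parameters (see also [4]). After a change of variable, each of these families is an NLPC basis.

For other NLPC bases, the results we know rest on the *hypergroup property*. It says that the admissible sequences are the mixtures over $z$ of $\varphi_j(z)/\varphi_j(e)$, for one distinguished point $e$. The theorem of Achour and Trimèche [1], as presented by Bakry and Huet [2], gives this property for smooth log-concave densities on a compact interval that are symmetric or monotone. Other sufficient conditions for positive product formulas are in [5,6,17]. Bakry conjectured that the Achour–Trimèche theorem holds for all log-concave densities. The conjecture is reported by Miclo [14], who showed that its discrete analogue fails.

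The aim of this paper is to solve Lancaster's problem for wide nonparametric classes, in which the hypergroup property need not hold. The answer is governed by the *total variance* $\sum_j\lambda_j$, where $\lambda_j$ is the variance of the $j$th NLPC. After the preliminaries of Section 2, the work is divided into three parts.

The first part (Section 3) concerns log-concave margins with finite total variance and proportional NLPC variances. It covers equal margins with any log-concave density on a bounded interval. We prove that (1) is nonnegative as soon as it is nonnegative on the boundary of the rectangle. The admissible sequences are therefore described by one moment condition per endpoint. Bakry's conjecture is false as stated, but log-concavity does suffice when both endpoints are used. As a consequence, the hypergroup property, which is a positivity statement in three variables, is equivalent in this class to the positivity of a single measure.

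The second part (Section 4) concerns infinite total variance and does not use log-concavity. A dependent law of the form (1) can then exist only if the variances of the correlated components are proportional. For equal margins, the positively quadrant dependent solutions are the mixtures of the two-time laws of a stationary diffusion. There are no other solutions if the tails are unbalanced. For a symmetric law the only further freedom is a change of sign. Thus the classical Hermite and Laguerre theorems are special cases of one result about tails.

The third part contains examples (Section 5) and the proofs (Section 6).

Two ideas are borrowed. Integration along characteristics is the classical way to prove hyperbolic maximum principles [5,20]. In that method both characteristics run back to the same initial side. Our new step is to orient each characteristic separately, towards decreasing density. Passing to the limit at infinity in the regression identity is the method of [16,19] for polynomials. We replace their leading coefficients by a growth estimate valid for all the densities considered here.

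Three cases are not settled. We do not treat margins with finite total variance and nonproportional NLPC variances. For different margins with infinite total variance we obtain only a necessary condition. For equal margins with infinite total variance that are balanced but not symmetric, we classify only the positively quadrant dependent laws.

## 2. Notation, definitions and preliminary results

Let $X$ have distribution function $F$, median $m$ and density $f$, vanishing outside $D=(a,b)$, where $-\infty\le a<b\le+\infty$. Closed intervals are taken in the extended real line, so $[a,b]$ is compact. We write $\|\cdot\|$ for the norm of $L^2(f)$, and $W$ for the space of locally absolutely continuous $u$ with $u,u'\in L^2(f)$.

We say that $X\in\mathcal N$ if:

(H1) $f$ and $1/f$ are bounded on compact subsets of $D$;

(H2) the embedding $W\to L^2(f)$ is compact.

By Sturm–Liouville theory (see [9, Theorem 2.2] and [21]), $L^2(f)$ then has an orthonormal basis $\varphi_0=1,\varphi_1,\varphi_2,\dots$ of elements of $W$ such that

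$$\mathbb E[\varphi_j'(X)v'(X)]=\xi_j\,\mathbb E[\varphi_j(X)v(X)],\qquad v\in W,\tag{2}$$

where $0=\xi_0<\xi_1<\cdots\to\infty$. The function $\varphi_j$ has exactly $j$ zeros in $D$ and changes sign at each of them. We take it positive near $b$, so it has sign $(-1)^j$ near $a$. The $j$th NLPC is $\xi_j^{-1/2}\varphi_j(X)$, and its variance is $\lambda_j=1/\xi_j$.

Testing (2) with functions that are constant near each endpoint gives

$$f(x)\varphi_j'(x)=\xi_j\int_x^b\varphi_j f .\tag{3}$$

Hence $f\varphi_j'$ is continuous on $[a,b]$ and vanishes at both endpoints.

**Definition 2.1.** *Set*

$$T(x)=\int_m^x\frac{1-F}{f}\quad(x\ge m),\qquad T(x)=\int_x^m\frac Ff\quad(x\le m).$$

*An endpoint $e\in\{a,b\}$ is called fast if $T(e)<\infty$, and slow otherwise.*

**Proposition 2.1.** *Let $X\in\mathcal N$.*

(i) *We have $\sum_{j\ge1}\lambda_j=\int_DF(1-F)/f$. Thus the total variance is finite if and only if both endpoints are fast.*

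(ii) *At a fast endpoint, every $\varphi_j$ has a finite nonzero limit.*

(iii) *At a slow endpoint, $\log|\varphi_j(x)|=(\xi_j+o(1))\,T(x)$.*

For a second variable $Y\in\mathcal N$ we write $g$, $(c,d)$, $\psi_j$, $\eta_j$, $T_Y$ in place of $f$, $(a,b)$, $\varphi_j$, $\xi_j$, $T$.

**Definition 2.2.** *A joint law of $(X,Y)$ with the given margins is a Lancaster law if $\mathbb E[\varphi_i(X)\psi_j(Y)]=0$ for $i\ne j$. The numbers $\rho_j=\mathbb E[\varphi_j(X)\psi_j(Y)]$ form its Lancaster sequence.*

This gives a meaning to (1) that includes singular laws. We have $\rho_0=1$, $|\rho_j|\le1$ and

$$\mathbb E[\psi_j(Y)\mid X]=\rho_j\varphi_j(X),\qquad \mathbb E[\varphi_j(X)\mid Y]=\rho_j\psi_j(Y).\tag{4}$$

Since the bases are complete, the sequence determines the law.

Let $H$ be the self-adjoint operator with $H\varphi_j=\xi_j\varphi_j$. It is associated with the Dirichlet form $\|u'\|^2$, so $e^{-tH}$ is a Markov operator. Therefore $(e^{-t\xi_j})$ is a Lancaster sequence for equal margins. We denote its law by $\pi_t$, and we let $\pi_\infty$ be the independent law. For finite $t$, $\pi_t$ is the law of $(X_0,X_t)$ for the stationary diffusion with generator $f^{-1}(fu')'$.

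Since the spectrum is simple, Lancaster laws with equal margins correspond exactly to the Markov operators on $L^2(f)$ that commute with this diffusion.

## 3. Finite total variance: the boundary principle

In this section we assume:

(H3) $X,Y\in\mathcal N$ have log-concave densities and finite total variance, and $\eta_j=\kappa\xi_j$ for all $j$ and some $\kappa>0$.

The last requirement is automatic for equal margins. Every log-concave density on a bounded interval satisfies (H1) and (H2) and has finite total variance, by Lemma 6.2.

By Proposition 2.1, $\varphi_j$ and $\psi_j$ extend continuously to the endpoints. Put $Q=(a,b)\times(c,d)$, $\overline Q=[a,b]\times[c,d]$ and $\partial Q=\overline Q\setminus Q$.

**Theorem 3.1.** *Under* (H3), *every finite sum $k(x,y)=\sum_jr_j\varphi_j(x)\psi_j(y)$ attains its minimum and its maximum over $\overline Q$ on $\partial Q$. Consequently, for each $(x,y)\in\overline Q$ there is a probability measure $\omega_{x,y}$ on $\partial Q$ such that*

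$$\varphi_j(x)\psi_j(y)=\int_{\partial Q}\varphi_j(x')\psi_j(y')\,\omega_{x,y}(dx',dy')\qquad\text{for all }j.\tag{5}$$

This leads to the solution of Lancaster's problem under (H3).

**Theorem 3.2.** *Under* (H3), *a real sequence $(\rho_j)_{j\ge0}$ is a Lancaster sequence if and only if there are probability measures $\nu_a,\nu_b$ on $[c,d]$ and $\tilde\nu_c,\tilde\nu_d$ on $[a,b]$ such that, for all $j$,*

$$\rho_j\varphi_j(e)=\int\psi_j\,d\nu_e\quad(e=a,b),\qquad \rho_j\psi_j(e)=\int\varphi_j\,d\tilde\nu_e\quad(e=c,d).\tag{6}$$

*For equal margins, the condition reduces to*

$$\rho_j=\int\frac{\varphi_j(z)}{\varphi_j(a)}\,\nu_a(dz)=\int\frac{\varphi_j(z)}{\varphi_j(b)}\,\nu_b(dz).\tag{7}$$

Both theorems are proved in Section 6.

We say that $X$ has the *hypergroup property* at $e\in[a,b]$ if no $\varphi_j$ vanishes at $e$ and, for every $z\in[a,b]$, the sequence $(\varphi_j(z)/\varphi_j(e))$ is a Lancaster sequence for equal margins. At an endpoint, this means that one of the two representations in (7) implies the other.

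**Corollary 3.1.** *Let $X\in\mathcal N$ be log-concave with finite total variance, and let $\{e,e'\}=\{a,b\}$. Then $X$ has the hypergroup property at $e$ if and only if there is a probability measure $\nu$ on $[a,b]$ such that*

$$\Big(\frac{\varphi_j(e')}{\varphi_j(e)}\Big)^2=\int\frac{\varphi_j(z)}{\varphi_j(e)}\,\nu(dz)\qquad\text{for all }j.\tag{8}$$

**Proof.** Put $\sigma_j=\varphi_j(e')/\varphi_j(e)$. This sequence has the representation (7) at $e$, with $\nu_e=\delta_{e'}$. Its representation at $e'$ is exactly (8). So (8) holds if and only if $(\sigma_j)$ is a Lancaster sequence, and this proves necessity.

Conversely, let $(X,Y)$ have Lancaster sequence $(\sigma_j)$, and fix $z\in[a,b]$. Consider the laws of $Y$ given that $X$ lies in shrinking neighbourhoods of $z$, and let $\nu'$ be a weak limit point on $[a,b]$. By (4), $\int\varphi_j\,d\nu'=\sigma_j\varphi_j(z)$. Hence $(\varphi_j(z)/\varphi_j(e))$ satisfies (7) with $\nu_e=\delta_z$ and $\nu_{e'}=\nu'$. ∎

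For a symmetric density, (8) holds with $\nu=\delta_e$. This gives the symmetric case of the Achour–Trimèche theorem, without smoothness and on possibly unbounded supports.

**Remark 3.1.** For equal margins satisfying (H3), a finite expansion (1) is a density if and only if the two functions of one variable

$$y\mapsto1+\sum_{j\ge1}\rho_j\varphi_j(e)\varphi_j(y),\qquad e=a,b,$$

are nonnegative. More generally, a finite sum $\sum_jr_j\varphi_j(x_1)\cdots\varphi_j(x_n)$ attains its minimum on an edge of $[a,b]^n$. Indeed, as long as two coordinates are interior, Theorem 3.1 applied to this pair brings one of them to an endpoint without increasing the sum.

## 4. Infinite total variance: rigidity

We now drop log-concavity. The first result shows that the proportionality assumed in (H3) is now forced on all the correlated components.

**Theorem 4.1.** *Let $X,Y\in\mathcal N$, and let $X$ have infinite total variance. Suppose that $(X,Y)$ has a Lancaster law and that $X$ and $Y$ are not independent. Then $Y$ has infinite total variance, and there is $\kappa>0$ such that*

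$$\eta_j=\kappa\,\xi_j\qquad\text{whenever }\rho_j\ne0.$$

*Moreover, $\rho_j\ne0$ for every even $j$. If $X$ or $Y$ has only one slow endpoint, then $\rho_j\neq0$ for every $j$.*

For equal margins we need to compare the two tails.

**Definition 4.1.** *A variable $X\in\mathcal N$ with infinite total variance is balanced if*

$$\lim_{u\downarrow0}\frac{T(F^{-1}(u))}{T(F^{-1}(1-u))}=1,$$

*and unbalanced otherwise.*

In particular, $X$ is unbalanced when exactly one endpoint is slow. Recall that $(X,Y)$ is *positively quadrant dependent* (PQD) if $\mathbb P(X>x,Y>y)\ge\mathbb P(X>x)\mathbb P(Y>y)$ for all $x,y$.

**Theorem 4.2.** *Let $X\in\mathcal N$ have infinite total variance, and take both margins equal to the law of $X$.*

(a) *The PQD Lancaster laws are exactly the mixtures $\int\pi_t\,\nu(dt)$, where $\nu$ is a probability measure on $[0,\infty]$. Their sequences are*

$$\rho_j=\int e^{-t\xi_j}\,\nu(dt),\qquad j\ge1.\tag{9}$$

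(b) *If $X$ is unbalanced, every Lancaster law is of this form.*

(c) *If $f$ is even, the Lancaster sequences are exactly*

$$\rho_j=\int\operatorname{sgn}(z)^j\,|z|^{\xi_j}\,\nu(dz),\qquad j\ge1,\tag{10}$$

*where $\nu$ is a probability measure on $[-1,1]$.*

*In each case $\nu$ is unique.*

**Remark 4.1.** Conclusion (a) characterizes infinite total variance within $\mathcal N$. If the total variance is finite, $\varphi_1$ is bounded. For small $\rho>0$, the function $f(x)f(y)(1+\rho\varphi_1(x)\varphi_1(y))$ is then a PQD Lancaster density. It has $\rho_1>0=\rho_2$, which is incompatible with (9).

**Remark 4.2.** If $X$ has a slow endpoint, the finite expansions proposed in [9, Section 6.2] produce only the independent law, even with off-diagonal terms. Indeed, consider $1+\sum_{i,j=1}^N\rho_{ij}\varphi_i(x)\psi_j(y)$, and let $i$ be the largest index of a nonzero row. The centred function $\sum_j\rho_{ij}\psi_j$ takes both signs. By Proposition 2.1(iii), $\varphi_i$ dominates all the earlier functions at the slow endpoint. The sum is therefore negative somewhere.

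## 5. Some examples

We first show that the two conditions in (7) cannot in general be reduced to one.

**Example 5.1 (a counterexample to Bakry's conjecture).** On $(0,\pi)$ let $f\propto e^{-\epsilon V}$, where $\epsilon>0$ and

$$V(x)=\tfrac72\big(x-\tfrac\pi2\big)^2+\tfrac12\sin2x-\tfrac14\sin4x.$$

Since $V''\ge1$, the density is smooth and log-concave. Introduce Prüfer variables by $\varphi_j=\pm r\cos\vartheta$ and $\varphi_j'=\mp\sqrt{\xi_j}\,r\sin\vartheta$, with $r>0$, $\vartheta(0)=0$ and $\vartheta(\pi)=j\pi$. Then

$$\vartheta'=\sqrt{\xi_j}+\epsilon V'\sin\vartheta\cos\vartheta,\qquad(\log r)'=\epsilon V'\sin^2\vartheta.$$

The first equation gives $\sqrt{\xi_j}=j+O(\epsilon)$ and $\vartheta(x)=jx+O(\epsilon)$. The second then gives

$$\log\Big|\frac{\varphi_j(\pi)}{\varphi_j(0)}\Big|=\epsilon\int_0^\pi V'(x)\sin^2(jx)\,dx+O(\epsilon^2).$$

The integral equals $-\pi/4$ for $j=1$ and $\pi/4$ for $j=2$.

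Take $\epsilon$ small. By (3), $\varphi_1$ is strictly increasing, so $|\varphi_1|$ is maximal only at $0$. On the other hand $|\varphi_2(\pi)|>|\varphi_2(0)|$. Lancaster sequences are bounded by $1$, so the hypergroup property at $e$ would make $e$ a common maximizer of all the $|\varphi_j|$. (This is a standard obstruction; see [2,18].) The property therefore fails at every point, although Theorem 3.2 applies.

The next example shows how the criterion (8) is used.

**Example 5.2 (Gasper's theorem [7]).** Let $f(x)\propto\sin^{2p-1}x\,\cos^{2q-1}x$ on $(0,\pi/2)$, with $p>q\ge1/2$. This density is log-concave. In the variable $s=\sin^2x$, the NLPCs normalized at $0$ are the Jacobi polynomials

$$R_j(s)={}_2F_1(-j,\,j+p+q-1;\,p;\,s),\qquad R_j(1)=(-1)^j\frac{(q)_j}{(p)_j}.$$

If $B$ has the $\mathrm{Beta}(p-q,q)$ law, the Pfaff–Saalschütz identity gives

$$\mathbb E[R_j(B)]={}_3F_2(-j,\,j+p+q-1,\,p-q;\;p,\,p;\;1)=\frac{(q)_j^2}{(p)_j^2}=R_j(1)^2.$$

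This is (8), so the hypergroup property holds at $0$.

The two regimes can meet within one family.

**Example 5.3.** Let $f(x)\propto e^{-|x|^p}$ with $p>1$. Then $T'(x)\sim x^{1-p}/p$ as $x\to+\infty$, and $X\in\mathcal N$ by Lemma 6.2.

For $p>2$ the total variance is finite. The Lancaster sequences are the mixtures of $\varphi_j(z)/\varphi_j(+\infty)$ over $z\in[-\infty,+\infty]$.

For $1<p\le2$ the total variance is infinite, and the Lancaster sequences are given by (10). At $p=2$, $\xi_j$ is proportional to $j$, and (10) is the theorem of [16].

In the same way, Corollary 3.1 and Theorem 4.2(c) together settle the equal-margin problem for every symmetric log-concave law in $\mathcal N$.

**Example 5.4.** Let $f(x)\propto x^{2\alpha-1}e^{-x^2}$ on $(0,\infty)$, with $\alpha>0$. The NLPCs are Laguerre polynomials in $x^2$, and $\xi_j=4j$. Only $+\infty$ is slow. By Theorem 4.2(b), the Lancaster sequences are the moment sequences on $[0,1]$, as in [10].

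Now let $X$ be skew-normal with shape parameter $\alpha>0$. The density is log-concave. We have $T'(x)\sim1/x$ at $+\infty$ and $|T'(x)|\sim1/((1+\alpha^2)|x|)$ at $-\infty$. Thus $X\in\mathcal N$, and the ratio in Definition 4.1 tends to $1/(1+\alpha^2)$. Every Lancaster law with these margins is therefore PQD. The negatively correlated solutions of the Gaussian case disappear for every $\alpha>0$, however small.

Finally, the balanced asymmetric case is really different from those in Theorem 4.2(b) and (c).

**Example 5.5.** Let $X=\varepsilon|G|$, where $G$ is standard normal and $\varepsilon$ is an independent sign with $\mathbb P(\varepsilon=1)=p\in(0,1)$, $p\ne1/2$. Then $X\in\mathcal N$ is balanced, and $\xi_j=j$. For even $j$, $\varphi_j$ is a multiple of the Hermite polynomial $He_j$. For odd $j$, it is a multiple of $He_j\cdot\big((1-p)\mathbf 1_{x>0}+p\mathbf 1_{x<0}\big)$.

Resampling the sign gives the Lancaster sequence $1,0,1,0,\dots$, which is not of the form (9). The sequence $(-1)^j$ is of the form (10). It is not a Lancaster sequence, because $\varphi_1(X)$ is not symmetric. So neither description holds.

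## 6. Technical results and proofs

We first study the NLPCs near an endpoint. The statements are written for $b$, and those for $a$ follow by reflection. For $x\ge m$, let $\delta(x)$ be the smallest constant such that

$$\|v\|^2\le\delta(x)\|v'\|^2\qquad\text{for all }v\in W\text{ vanishing on }(a,x].$$

**Lemma 6.1.** *Let $X\in\mathcal N$. Then $\delta(x)\to0$ as $x\to b$. If $j\ge1$ and $2\xi_j\delta(x)\le1$, then $\varphi_j(x)\ne0$ and*

$$\mathbb E[\varphi_j(X)\mid X>x]=(1+\varepsilon_j(x))\,\varphi_j(x),\qquad|\varepsilon_j(x)|\le2\xi_j\delta(x).\tag{11}$$

*For almost every such $x$,*

$$(\log|\varphi_j|)'(x)=\xi_j(1+\varepsilon_j(x))\,T'(x).\tag{12}$$

**Proof.** If $\delta(x)\not\to0$, there is a bounded sequence in $W$ with $\|v_n\|=1$ that tends to zero pointwise. This contradicts (H2).

Put $v=(\varphi_j-\varphi_j(x))\mathbf 1_{(x,b)}$. By (2),

$$\|v\|^2\le\delta(x)\|v'\|^2=\xi_j\delta(x)\big(\|v\|^2+\varphi_j(x)\,\mathbb E[v(X)]\big).$$

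Hence $\|v\|^2\le2\xi_j\delta(x)\,|\varphi_j(x)|\,|\mathbb E[v(X)]|$. If $\varphi_j(x)=0$, then $\varphi_j$ vanishes on $(x,b)$, which is impossible. Since $|\mathbb E[v(X)]|^2\le(1-F(x))\|v\|^2$, we obtain

$$|\mathbb E[v(X)]|\le2\xi_j\delta(x)\,|\varphi_j(x)|\,(1-F(x)).$$

This is (11). Inserting it in (3) gives (12). ∎

**Proof of Proposition 2.1.** Parts (ii) and (iii) follow by integrating (12). For (i), Parseval's identity for $\mathbf 1_{(x,b)}$ and (3) give

$$F(x)(1-F(x))=\sum_{j\ge1}\xi_j^{-2}f(x)^2\varphi_j'(x)^2.$$

Divide by $f(x)$, integrate, and use $\|\varphi_j'\|^2=\xi_j$. The resulting integral lies between $(T(a)+T(b))/2$ and $T(a)+T(b)$. ∎

The next lemma collects the estimates for log-concave densities. Its second part is a form of ultracontractivity (compare [11]).

**Lemma 6.2.** *Let $f$ be a log-concave density, positive on $D$.*

(i) *Every finite endpoint is fast, and $T'\to0$ at every fast endpoint. If $T'\to0$ at both endpoints, then $X\in\mathcal N$.*

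(ii) *If both endpoints are fast, then $\log\sup_D|\varphi_j|=o(\xi_j)$ as $j\to\infty$.*

**Proof.** (i) The density is continuous on $D$, so (H1) holds. On $[m,b)$ put $R=T'=(1-F)/f$. A log-concave law has nondecreasing hazard rate, so $R$ is nonincreasing. In particular, $b$ is fast if it is finite.

If $b$ is finite, then $R\to0$ because $\int_m^b1/R=\infty$. If $b$ is infinite and fast, then $R\to0$ because $R$ is integrable.

For $v$ vanishing on $(a,x]$, Fubini's theorem gives

$$\|v\|^2\le2\int_x^b|vv'|(1-F)\le2R(x)\|v\|\|v'\|.$$

Thus

$$\delta(x)\le4R(x)^2.\tag{13}$$

Consequently, for every $u\in W$,

$$\int_x^bu^2f\le8R(x)^2\|u'\|^2+2u(x)^2.$$

A bounded sequence in $W$ has a subsequence that converges locally uniformly. Apply the last inequality, and its analogue at $a$, to differences of its terms. If $T'\to0$ at both endpoints, the subsequence is Cauchy in $L^2(f)$. This proves (H2).

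(ii) Let $x_j=\inf\{x\ge m:8\xi_jR(x)^2\le1\}$. Then $x_j<b$ and $x_j\to b$. On $[m,x_j)$ we have $1/R\le8\xi_jR$. Hence

$$\log\frac{1}{2(1-F(x_j))}=\int_m^{x_j}\frac1R\le\int_m^b\min\Big(\frac1R,\,8\xi_jR\Big)=o(\xi_j),$$

by dominated convergence. It follows that $\int_m^{x_j}1/f\le T(b)/(1-F(x_j))\le e^{o(\xi_j)}$.

The Sobolev inequality near $m$ gives $|\varphi_j(m)|\le C(1+\sqrt{\xi_j})$. By Cauchy–Schwarz,

$$|\varphi_j(x)-\varphi_j(m)|^2\le\xi_j\int_m^x\frac1f.$$

So $|\varphi_j|\le e^{o(\xi_j)}$ on $[m,x_j]$. On $[x_j,b)$, (12) and (13) give

$$|\varphi_j(x)|\le|\varphi_j(x_j)|\exp\{2\xi_j(T(b)-T(x_j))\}\le e^{o(\xi_j)}.$$

The interval $(a,m]$ is treated in the same way. Finally, $\sup_D|\varphi_j|\ge\|\varphi_j\|=1$. ∎

We can now prove the boundary principle.

**Proof of Theorem 3.1.** After rescaling $Y$ we may assume $\eta_j=\xi_j$. Put $w(x,y)=f(x)g(y)$ on $Q$, and $w=0$ elsewhere. With $k=\sum_jr_j\varphi_j(x)\psi_j(y)$ we associate

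$$\Phi(x,y)=-\sum_{j\ge1}\frac{r_j}{\xi_j}\,(f\varphi_j')(x)\,(g\psi_j')(y).$$

Both $k$ and $\Phi$ are $C^1$ on $Q$ and continuous on $\overline Q$. By (3), $\Phi=0$ on $\partial Q$, and on $Q$ we have

$$\partial_x\Phi=w\,\partial_yk,\qquad\partial_y\Phi=w\,\partial_xk.$$

Hence, for each diagonal direction $v=(v_1,v_2)\in\{-1,1\}^2$,

$$w\,\partial_vk=v_1v_2\,\partial_v\Phi.\tag{14}$$

Fix $P\in Q$. The restriction of $w$ to any line through $P$ is log-concave. It is therefore nonincreasing along at least one of the two half-lines starting at $P$. So we can choose

$$v^+\in\{(1,1),(-1,-1)\},\qquad v^-\in\{(1,-1),(-1,1)\}$$

such that $s\mapsto w(P+sv^\pm)$ is nonincreasing on $[0,\infty)$.

Let $v$ be one of these two vectors, and let $s_0\in(0,\infty]$ be the time at which $P+sv$ leaves $Q$. The function $s\mapsto w(P+sv)/w(P)$ is right-continuous and decreases from $1$ to $0$. It is thus the survival function of a finite random variable $S\le s_0$. For $s<s_0$, (14) gives

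$$\mathbb E\big[k(P+(S\wedge s)v)\big]-k(P)=\int_0^s\frac{w(P+tv)}{w(P)}\,\partial_vk(P+tv)\,dt=v_1v_2\,\frac{\Phi(P+sv)-\Phi(P)}{w(P)}.$$

Let $s\uparrow s_0$. The function $k$ is bounded and continuous, and $P+sv$ tends to a point of $\partial Q$, where $\Phi$ vanishes. We obtain

$$\mathbb E\big[k(P+S^\pm v^\pm)\big]-k(P)=\mp\frac{\Phi(P)}{w(P)}.$$

Adding the two identities eliminates $\Phi$ and leaves the mean value formula

$$k(P)=\tfrac12\,\mathbb E\big[k(P+S^+v^+)\big]+\tfrac12\,\mathbb E\big[k(P+S^-v^-)\big].\tag{15}$$

Let $M$ be the compact set of minimizers of $k$ in $\overline Q$, and suppose that $M\subset Q$. Choose $P\in M$ at which $w$ is smallest. By (15), $P+S^+v^+\in M$ almost surely. But $w(P+S^+v^+)<w(P)$ almost surely, because a random variable falls with probability zero in the set where its survival function equals $1$. This contradicts the choice of $P$, so $M$ meets $\partial Q$. For the maximum, replace $k$ by $-k$.

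It follows that $k|_{\partial Q}\mapsto k(x,y)$ is a well-defined linear functional on a subspace of $C(\partial Q)$. It has norm $1$ and maps the constant $1$ to $1$. The Hahn–Banach and Riesz theorems represent it by a probability measure, which is (5). ∎

**Proof of Theorem 3.2.** Let $(X,Y)$ have a Lancaster law. By (4),

$$\mathbb E[\psi_j(Y)\mid X>x]\to\rho_j\varphi_j(b)\qquad\text{as }x\to b.$$

Any weak limit point on $[c,d]$ of the laws of $Y$ given $X>x$ can therefore serve as $\nu_b$. The other three endpoints are treated in the same way.

Conversely, assume (6), and rescale so that $\eta_j=\xi_j$. The case $j=0$ gives $\rho_0=1$. Theorem 3.1, applied to $\varphi_j(x)\varphi_j(y)$, shows that $\sup|\varphi_j|$ is attained at an endpoint. The same holds for $\psi_j$. So (6) gives

$$|\rho_j|\sup|\varphi_j|\le\sup|\psi_j|,\qquad|\rho_j|\sup|\psi_j|\le\sup|\varphi_j|,$$

and hence $|\rho_j|\le1$.

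Fix $t>0$. By Lemma 6.2(ii) and the convergence of $\sum_{j\ge1}1/\xi_j$, the series

$$k_t(x,y)=\sum_{j\ge0}\rho_je^{-t\xi_j}\varphi_j(x)\psi_j(y),\qquad p_t(y',y)=\sum_{j\ge0}e^{-t\xi_j}\psi_j(y')\psi_j(y)$$

converge uniformly on $\overline Q$ and on $[c,d]^2$ respectively. The function $p_t$ is the continuous kernel of a Markov operator, so $p_t\ge0$. By (6),

$$k_t(e,y)=\int p_t(y',y)\,\nu_e(dy')\ge0,\qquad e=a,b.$$

The same argument applies to the sides $y=c$ and $y=d$. Thus $k_t\ge0$ on $\partial Q$. Formula (5) extends to $k_t$ by uniform convergence, so $k_t\ge0$ on $\overline Q$.

Therefore $k_t(x,y)f(x)g(y)$ is the density of a Lancaster law with sequence $(\rho_je^{-t\xi_j})$. These laws have fixed margins, so they have a weak limit point as $t\downarrow0$. Since the $\varphi_i$ and $\psi_j$ are bounded and continuous, the limit is a Lancaster law with sequence $(\rho_j)$. ∎

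We turn to infinite total variance. If $b$ is slow, then (4) and (11) show that every Lancaster law satisfies

$$\mathbb E[\psi_j(Y)\mid X>x]=\rho_j\,(1+o(1))\,\varphi_j(x)\qquad\text{as }x\to b.\tag{16}$$

**Proof of Theorem 4.1.** Reflecting $X$ changes only the signs of some $\rho_j$, so we may assume that $b$ is slow.

Let $j\ge1$ and $0<\epsilon<\eta_1$. By Proposition 2.1 applied to $Y$, there is a constant $C$ such that, on $(c,d)$,

$$|\psi_j|\le Ce^{(\eta_j+\epsilon)T_Y},\qquad\text{and, for even }j,\quad e^{(\eta_j-\epsilon)T_Y}\le\psi_j+C.\tag{17}$$

The second bound uses that $\psi_j$ is positive near both endpoints when $j$ is even.

For $s\ge0$ define

$$\Lambda(s)=\limsup_{x\to b}\frac{1}{T(x)}\log\mathbb E\big[e^{sT_Y(Y)}\mid X>x\big].$$

This function is nondecreasing and vanishes at $0$. It is convex by Hölder's inequality.

By Proposition 2.1(iii), the right side of (16) has modulus $|\rho_j|e^{(\xi_j+o(1))T(x)}$. For even $j$, the second bound in (17) therefore gives $\Lambda(\eta_j-\epsilon)\le\xi_j$, and it gives $\Lambda(\eta_j-\epsilon)=0$ if $\rho_j=0$. In particular $\Lambda$ is finite, hence continuous on $(0,\infty)$. The first bound gives $\Lambda(\eta_j+\epsilon)\ge\xi_j$ whenever $\rho_j\neq0$. Letting $\epsilon\downarrow0$, we find

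$$\Lambda(\eta_j)\ge\xi_j\ \text{ if }\rho_j\ne0,\qquad\Lambda(\eta_j)=\xi_j\mathbf 1_{\{\rho_j\ne0\}}\ \text{ for even }j.\tag{18}$$

Since $X$ and $Y$ are dependent, $\rho_{j_0}\ne0$ for some $j_0\ge1$. Then $\Lambda(\eta_{j_0})>0$. Hence $T_Y$ is unbounded, and $Y$ has a slow endpoint.

We can now exchange the roles of $X$ and $Y$. This gives a convex function $\tilde\Lambda$ with $\tilde\Lambda(0)=0$ that satisfies (18) with $\xi_j$ and $\eta_j$ interchanged.

For even $j\ge j_0$, monotonicity gives $\Lambda(\eta_j)>0$. So $\rho_j\ne0$, and

$$\Lambda(\eta_j)=\xi_j,\qquad\tilde\Lambda(\xi_j)=\eta_j.$$

By convexity, $\Lambda(s)/s$ and $\tilde\Lambda(s)/s$ are nondecreasing. Thus both $\xi_j/\eta_j$ and $\eta_j/\xi_j$ are nondecreasing along these indices, and $\eta_j/\xi_j$ equals a constant $\kappa$ there.

A convex function that agrees with a linear function at three points agrees with it between them. Using the point $0$ and arbitrarily large even indices, we get

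$$\Lambda(s)=s/\kappa,\qquad\tilde\Lambda(s)=\kappa s\qquad\text{for all }s\ge0.$$

If $\rho_j\ne0$, the first part of (18) and its counterpart give $\eta_j\ge\kappa\xi_j$ and $\kappa\xi_j\ge\eta_j$. The second part of (18) shows that $\rho_j\ne0$ for every even $j$.

Finally, suppose that $Y$ has only one slow endpoint. Then the second bound in (17) holds for every $j$, with $-\psi_j$ in place of $\psi_j$ where necessary. So $\rho_j=0$ would force $\Lambda(\eta_j)=0$, which is false. If $X$ has only one slow endpoint, we argue with $\tilde\Lambda$. ∎

**Proof of Theorem 4.2.**

*Step 1: the stated laws have the required properties.* Mixtures of the $\pi_t$ are Lancaster laws. If $f$ is even, then $\varphi_j(-x)=(-1)^j\varphi_j(x)$. The image of $\pi_t$ under $(x,y)\mapsto(x,-y)$ then has sequence $((-1)^je^{-t\xi_j})$. Mixing these laws with the $\pi_t$ gives every sequence (10).

To see that $\pi_t$ is PQD, let $h\in L^2(f)$ be nondecreasing, let $\epsilon>0$, and put $u=(I+\epsilon H)^{-1}h$. The function

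$$q(x)=\epsilon f(x)u'(x)=\int_a^x(u-h)f$$

is continuous and vanishes at $a$ and $b$. Suppose that $q<0$ on a maximal open interval. There $u-h$ is decreasing, so $q$ is first nondecreasing and then nonincreasing. Since $q$ vanishes at both ends of the interval, this is impossible. Hence $u$ is nondecreasing.

It follows that $e^{-tH}=\lim_n(I+tH/n)^{-n}$ preserves monotonicity. Two nondecreasing functions of $X$ have nonnegative covariance. So $\pi_t$ is PQD, and so is any mixture of the $\pi_t$.

*Step 2: the limit at a slow endpoint.* Let $(X,Y)$ have a Lancaster law. Replacing $(X,Y)$ by $(-X,-Y)$ preserves the sequence and the PQD property, so we may assume that $b$ is slow.

Take any sequence $x_n\uparrow b$, and let $Y_n$ have the law of $Y$ given $X>x_n$. For $j\ge1$ put

$$A_{j,n}=\frac{\varphi_j(Y_n)}{\varphi_j(x_n)}\mathbf 1_{\{Y_n>m\}},\qquad B_{j,n}=\frac{\varphi_j(Y_n)}{\varphi_j(x_n)}\mathbf 1_{\{Y_n\le m\}},\qquad Z_n=e^{T(Y_n)-T(x_n)}\mathbf 1_{\{Y_n>m\}}.$$

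By (16), $\mathbb E[A_{j,n}]+\mathbb E[B_{j,n}]\to\rho_j$.

Fix $j$ and $0<\epsilon<\xi_1$. By (12), there is $x_*\in(m,b)$ such that, for large $n$,

$$A_{j,n}\text{ lies between }Z_n^{\xi_j-\epsilon}\text{ and }Z_n^{\xi_j+\epsilon}\quad\text{on }\{Y_n>x_*\}.\tag{19}$$

On $\{Y_n\le x_*\}$, both $A_{j,n}$ and $Z_n$ tend to zero uniformly. Since $\epsilon$ is arbitrary, $A_{j,n}-Z_n^{\xi_j}\to0$ uniformly on $\{Z_n\le L\}$, for every finite $L$.

For even $j$, $\varphi_j$ is bounded below on $D$. The negative parts of $A_{j,n}$ and $B_{j,n}$ thus tend to zero uniformly, and

$$\limsup_n\mathbb E|A_{j,n}|\le1\qquad(j\text{ even}).\tag{20}$$

By (19), (20) and $\xi_j\to\infty$, every moment of $Z_n$ is bounded as $n\to\infty$. Passing to a subsequence, $Z_n$ converges in law to some $Z\ge0$.

For large $n$ we also have $|A_{j,n}|\le1+Z_n^{\xi_j+\epsilon}$, which gives uniform integrability. Hence $\mathbb E[A_{j,n}]\to\mathbb E[Z^{\xi_j}]$ for every $j\ge1$. By (20) these moments are at most $1$ for even $j$, so $Z\le1$ almost surely. We have shown that

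$$\rho_j=\mathbb E[Z^{\xi_j}]+\lim_n\mathbb E[B_{j,n}],\qquad0\le Z\le1.\tag{21}$$

If the last limit vanishes for all $j$, then (9) holds, with $\nu$ the law of $-\log Z$.

*Step 3: parts* (a) *and* (b). Put $h_j(y)=\sup_{[y,m]}|\varphi_j|$ for $y\le m$, and $h_j(y)=0$ for $y>m$. This function is nonincreasing, and for large $n$

$$|\mathbb E[B_{j,n}]|\le\frac{\mathbb E[h_j(Y_n)]}{\varphi_j(x_n)}.$$

By Lemma 6.1 at $a$, $|\varphi_j|$ increases towards $a$ near that endpoint. Hence $h_j\le C+|\varphi_j|$.

If the law is PQD, then $Y_n$ is stochastically larger than $Y$. So $\mathbb E[h_j(Y_n)]\le\mathbb E[h_j(Y)]<\infty$. Since $\varphi_j(x_n)\to\infty$, the last limit in (21) vanishes. This proves (a).

Suppose now that $X$ is unbalanced. After a reflection if necessary, there are $\theta<1$ and $u_n\downarrow0$ such that

$$T(y_n)\le\theta\,T(x_n),\qquad\text{where }y_n=F^{-1}(u_n),\quad x_n=F^{-1}(1-u_n).$$

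At least one endpoint is slow, so this inequality forces $b$ to be slow. We use these points $x_n$ in Step 2.

We have $\mathbb P(Y_n\le y)\le\min(1,F(y)/u_n)$. So $Y_n$ is stochastically larger than $X$ conditioned on $X<y_n$. By Lemma 6.1 and Proposition 2.1 at $a$, for every $\epsilon>0$ and large $n$,

$$\mathbb E[h_j(Y_n)]\le C+2|\varphi_j(y_n)|\le C'e^{(\xi_j+\epsilon)\theta T(x_n)}.$$

On the other hand $\varphi_j(x_n)=e^{(\xi_j+o(1))T(x_n)}$. Taking $\epsilon$ small gives $\mathbb E[B_{j,n}]\to0$. This proves (b).

*Step 4: part* (c). Here $m=0$, $T$ is even and $\varphi_j(-y)=(-1)^j\varphi_j(y)$. Put

$$Z_n'=\operatorname{sgn}(Y_n)\,e^{T(Y_n)-T(x_n)}.$$

The estimates of Step 2 now apply on both half-lines. They compare $\varphi_j(Y_n)/\varphi_j(x_n)$ with $\operatorname{sgn}(Z_n')^j|Z_n'|^{\xi_j}$. Along a subsequence, $Z_n'$ therefore converges in law to a variable with values in $[-1,1]$, and its law satisfies (10).

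*Step 5: uniqueness.* Since $\sum_{j\ge1}1/\xi_j=\infty$, Müntz's theorem shows that $1$ and the functions $z^{\xi_j}$ span a dense subspace of $C[0,1]$. So (9) determines $\nu$.

The sequence $(\xi_j)$ is monotone, so the series also diverges over the even indices and over the odd indices separately. Splitting a function into its even and odd parts, we see that $1$ and the functions $\operatorname{sgn}(z)^j|z|^{\xi_j}$ span a dense subspace of $C[-1,1]$. So (10) determines $\nu$. ∎
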